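# Limits of Joint Decontamination with a Shared Calibration Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint benchmark decontamination selects, from $n$ candidates, items that none of $K$ audited language models was trained on. Liu, Zeng and Wei apply the Benjamini–Hochberg procedure at level $\alpha$ to the maximum of $K$ conformal $p$-values that share $m$ calibration items. They state that this procedure, JMCS, controls the global contamination rate (GCR) in finite samples. We show that it does not, and we bound what any replacement can achieve.

For independent items with contaminated fraction $\pi_0$, we prove $\mathrm{GCR}\le\pi_0\alpha\sum_{r\le\alpha(m+1)}r^{-2}\le\pi_0\alpha\,\pi^2/6$. The finite sum is the exact worst-case factor over $n$ and $K$ whenever $\alpha(m+1)$ is not an integer. Assuming only exchangeability within each model, we prove $\mathrm{GCR}\le\alpha\{\pi^2/6+\log(1+K(m+1)/n)\}$. Under that assumption, each term is asymptotically unavoidable, in its own regime, for every procedure that returns a nonempty set whenever JMCS does. For $K=2$, $n\gg m\gg1$ and $\alpha=0.1$, such a procedure has worst-case GCR above $0.164$. For fixed $\alpha$ and $m=n$ a multiple of $K$, its worst-case GCR tends to one as $K\to\infty$.

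## 1 Introduction

A benchmark can compare several language models fairly only if its items are new to all of them. Liu, Zeng and Wei [1] formalize this as a selection problem. Their error criterion, the GCR, is the expected fraction of selected items that at least one model has seen. Their baseline, Joint Max Conformal Selection (JMCS), runs the Benjamini–Hochberg (BH) procedure [2] on the largest of each item's $K$ conformal $p$-values. Their main method, JECS, rescales these maxima to gain power.

Section 3.2 of [1] deduces finite-sample control for JMCS from the validity of each maximum and the usual analysis of BH. That analysis also needs a dependence condition. The condition holds for a single model [3, 4]. With several models, however, the same calibration items determine the errors under one model and the number of selections allowed by the others. The available general guarantee then loses a harmonic factor [5]. This raises two questions. What is the true guarantee of JMCS? Can a better procedure keep its power and restore the nominal level?

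In this paper, we answer both with finite-sample upper bounds and constructions that match them in the regimes described below. The lower bounds under exchangeability ask very little of a competing procedure: it must only return at least one item whenever JMCS does.

Our contributions are as follows:

1. For independent items, we replace the harmonic sum $\sum 1/r$ by $\sum 1/r^2$. The resulting constant is exact relative to $\pi_0\alpha$ when $\alpha(m+1)$ is not an integer. For small $\alpha$, two models suffice to exceed $\alpha$ itself (Theorems 4 and 5).
2. Under exchangeability within each model, we bound the inflation by $\pi^2/6+\log(1+K(m+1)/n)$. Dividing the level by this factor restores finite-sample control (Theorem 4).
3. Under the same assumption, no competitor of the above kind can lower either leading constant. The constant $\pi^2/6$ is approached for two models with $n\gg m\gg1$ and small $\alpha$. The logarithm is approached for many models, even with i.i.d. items and order-invariant training (Theorems 6 and 7, Corollary 8).

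## 2 Preliminary

**Setup.** Items $1,\dots,n$ are candidates, and items $n+1,\dots,n+m$ are calibration items. A *member* of a model is an item in its training set. Memberships are fixed, and every calibration item is a member of every model. A candidate is *contaminated* if it is a member of some model, and *pure* otherwise. Let $n_0\ge1$ be the number of contaminated candidates, and let $\pi_0=n_0/n$. For a selected set $\mathcal S$ of candidates,
$$
\mathrm{GCP}=\frac{\#\{i\in\mathcal S: i\text{ is contaminated}\}}{1\vee|\mathcal S|},\qquad \mathrm{GCR}=\mathbb E[\mathrm{GCP}].
$$

**Max-$p$ conformal selection.** Model $k$ gives item $j$ a score $T_j^k$, and small scores suggest non-membership. We arrange the scores in a matrix with one row per item and one column per model. Put
$$
N=m+1,\qquad p_i^k=\frac{1+\#\{j>n:T_j^k\le T_i^k\}}{N},\qquad p_i^*=\max_k p_i^k .
$$
JMCS at level $\alpha\in(0,1)$ selects $\{i:p_i^*\le\alpha d^*/n\}$, where $d^*$ is the largest $d\ge0$ such that at least $d$ maxima are at most $\alpha d/n$.

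We call the integer $Np_i^*$ the *rank* of candidate $i$, and write
$$
h=\frac{n}{\alpha N},\qquad L=\lfloor\alpha N\rfloor,\qquad D(r)=\#\{i\le n:Np_i^*\le r\}.
$$
We assume $L\ge1$, since otherwise JMCS selects nothing. We write $[r]=\{1,\dots,r\}$.

## 3 Worst-Case Contamination of Joint Selection

### 3.1 Problem formulation

We consider two sampling assumptions.

**Assumption 1 (Model-wise exchangeability).** For each $k$, the law of column $k$ is invariant under permutations of the members of model $k$. The scores of these members in column $k$ are almost surely distinct.

**Assumption 2 (Independent items).** The rows are independent, and the calibration rows are identically distributed. For each $k$, the scores that model $k$ gives its members share one continuous law.

Assumption 2 implies Assumption 1, and either one makes BH valid for each model separately [3, 4]. Assumption 2 is the usual split-conformal setting. Here, however, the models are trained on the calibration items, so every score may depend on those items. Apart from ties, Assumption 1 follows from i.i.d. items and order-invariant training. It is also a form of the exchangeability to which [1] appeals.

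A *procedure* is a possibly randomized map from the score matrix to a set of candidates. We call it **$\alpha$-responsive** if its output is nonempty whenever that of JMCS at level $\alpha$ is nonempty. This includes every procedure that always selects at least as many items as JMCS.

The following form of BH is used throughout.

**Lemma 3 (Rank form).** *JMCS selects the candidates of rank at most $\hat r=\max\{r\in\mathbb Z_{\ge0}:D(r)\ge rh\}$. Moreover, $\hat r\le L$.*

*Proof.* JMCS selects the ranks up to $r'=\lfloor d^*/h\rfloor$. Since $D(r')\ge d^*\ge r'h$, we have $r'\le\hat r$. Conversely, $d=D(\hat r)$ satisfies $d/h\ge\hat r$, so $d^*\ge d$ and $r'\ge\hat r$. Finally, $\hat rh\le n$ gives $\hat r\le L$. ∎

### 3.2 A corrected guarantee for JMCS

For $y\ge1$, define
$$
\Psi_L(y)=\sum_{r=1}^{L}\min\Big\{\frac1r,\frac{y}{r^2}\Big\}.
$$
This function increases from $\sum_{r\le L}r^{-2}$ at $y=1$ to the harmonic number $H_L$ at $y=L$.

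**Theorem 4 (Finite-sample GCR bounds).** *For all $n,m,K$ and $\alpha$, JMCS satisfies the following.*

*(a) Under Assumption 2, $\mathrm{GCR}\le\pi_0\alpha\Psi_L(1)<\pi_0\alpha\,\pi^2/6$.*

*(b) Under Assumption 1,*
$$
\mathrm{GCR}\le\pi_0\alpha\,\Psi_L\Big(1+\frac{KN}{n_0}\Big)\le\alpha\,\Psi_L\Big(1+\frac{KN}{n}\Big)\le\alpha\Big\{\frac{\pi^2}{6}+\log\Big(1+\frac{KN}{n}\Big)\Big\},
$$
*and also $\mathrm{GCR}\le\alpha\{1+\log(K/\alpha)\}$.*

A target rate $q$ is therefore met by running JMCS at level $6q/\pi^2$ under Assumption 2. Under Assumption 1, the level $q/\{\pi^2/6+\log(1+KN/n)\}$ suffices. Neither correction restricts the dependence between models.

### 3.3 The exact constant for independent items

**Theorem 5 (Sharpness under independence).**

*(a) Fix $m$ and $\alpha$ such that $\alpha N$ is not an integer. Over all $n$, $K$ and instances satisfying Assumption 2, JMCS has*
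$$
\sup\frac{\mathrm{GCR}}{\pi_0\alpha}=\sum_{r=1}^{L}\frac1{r^2}.
$$

*(b) Let $\varepsilon>0$. For every sufficiently small $\alpha$, there is an instance with $K=2$ satisfying Assumption 2 on which JMCS has $\mathrm{GCR}\ge(1+e^{-3}-\varepsilon)\alpha$.*

In part (a), the ranks of the pure candidates encode the calibration set. They let BH stop only at the rank where the calibration error is largest. This construction has a small $\pi_0$. Part (b) has $\pi_0$ close to one and refutes control at the nominal level.

### 3.4 Lower bounds for all responsive procedures

Define
$$
\Gamma(\alpha)=\int_0^1\min\Big\{1,\ \alpha\,\frac{\log(1/u)}{1-u}\Big\}\,du .
$$
Then $\Gamma(\alpha)>\alpha$ for all $\alpha\in(0,1)$, and $\Gamma(\alpha)/\alpha\to\pi^2/6$ as $\alpha\to0$ by monotone convergence. At $\alpha=0.1$, both $\Gamma(\alpha)$ and $\alpha\pi^2/6$ round to $0.1645$.

**Theorem 6 (Two models).** *Fix $K\ge2$, $\alpha\in(0,1)$ and $\varepsilon>0$. Let $m$ be sufficiently large, and let $n$ be sufficiently large given $m$. Then every $\alpha$-responsive procedure has $\mathrm{GCR}\ge\Gamma(\alpha)-\varepsilon$ on some instance satisfying Assumption 1.*

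The next result concerns many models. Put $\kappa=K\min\{1,m/n\}$.

**Theorem 7 (Many models).** *Suppose $K$ divides $n$, $0<\delta<1/6$ and $\Lambda:=\delta^5\alpha\kappa/2\ge1$. There is an instance satisfying Assumption 1 on which every $\alpha$-responsive procedure has*
$$
\mathrm{GCR}\ge(1-2\delta)\big(1-\Lambda^{-(1-6\delta)\alpha}\big).
$$
*In this instance the items are i.i.d. Each score depends only on the item, the model's unordered training set and a common random seed.*

Let $\overline G$ be the worst-case GCR of JMCS under Assumption 1. Let $\underline G\le\overline G$ be the infimum of the worst-case GCR over all $\alpha$-responsive procedures.

**Corollary 8 (Minimax contamination).** *The following hold for both $G=\overline G$ and $G=\underline G$.*

1. *Fix $K\ge2$ and $\alpha$, and let $n\to\infty$ and then $m\to\infty$. The iterated lower and upper limits of $G$ lie in $[\Gamma(\alpha),\,\alpha\pi^2/6]$.*
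2. *If $K\mid n$, $\kappa\to\infty$, $\alpha\log\kappa\to0$ and $\log(1/\alpha)=o(\log\kappa)$, then $G=(1+o(1))\,\alpha\log\kappa$.*
3. *If $K\mid n$, $\kappa\to\infty$ and $\alpha$ is fixed, then $G\to1$.*

*Proof.* The first claim combines Theorems 4(b) and 6. The lower bounds in the other two follow from Theorem 7, letting $\delta\to0$ last. For the upper bound in the second claim, use $KN/n\le2\kappa$ when $m\le n$, and use $\alpha\{1+\log(K/\alpha)\}$ when $m>n$. ∎

In these regimes, no procedure that is valid at level $\alpha$ under Assumption 1 can match the output size of JMCS on every input. The proofs of Theorems 4–7 are in Appendix A.

## 4 Numerical values of the bounds

Table 1 evaluates the bounds at $K=16$, $m=188$ and $n=442$. These are the sizes of the main WikiMIA experiment in [1] after its 80% subsampling. The factor $H_L$ is what the argument of [5] gives for $p$-values on the grid $\{1/N,\dots,1\}$.

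**Table 1.** Upper bounds on $\mathrm{GCR}/\alpha$ for JMCS.

| Bound | $\alpha=0.1$ | $\alpha=0.2$ | $\alpha=0.3$ |
|---|---|---|---|
| Arbitrary dependence, $H_n$ | 6.67 | 6.67 | 6.67 |
| Arbitrary dependence on the grid, $H_L$ | 3.50 | 4.20 | 4.61 |
| Assumption 1, $\Psi_L(1+KN/n)$ | 3.21 | 3.43 | 3.50 |
| Assumption 2, $\Psi_L(1)$ | 1.59 | 1.62 | 1.63 |

When $m$ and $n$ grow proportionally with $K$ fixed, the first two rows diverge and the last two stay bounded.

## 5 Related Work

**BH under dependence.** Benjamini and Yekutieli [5] proved control under positive regression dependence, and the harmonic bound in general. Hommel [6] and Guo and Rao [7] gave extremal examples that spread the error over many scales. Theorem 7 uses that idea, but must realize it with exchangeable ranks and with models that see only their own training sets. Su [8] studied non-null $p$-values placed adversarially after the nulls are seen. Theorems 5(a) and 6 build on this idea, and the bound $\alpha\{1+\log(K/\alpha)\}$ applies his integration argument to each model. Bogomolov [9] gives sufficient conditions for BH on partial conjunction $p$-values, a class that includes the maximum.

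**Conformal selection.** Single-score validity is established by Bates et al. [3] and by Mary and Roquain [4]. Lim [10] shows that BH can fail for weighted conformal $p$-values. The conditioning step in Theorem 4(a) is his Proposition 3, and Theorem 5(b) uses a switching block of non-nulls like his. Our $p$-values are unweighted, and the failure comes from taking their maximum. Li and Zhang [11] determine the worst case of BH for conditionally independent $p$-values with uniform, conditionally identically distributed nulls. With one null, it equals the harmonic bound. Theorem 4(a) shows that the conformal structure reduces this unbounded factor to at most $\pi^2/6$.

**Maxima of running averages.** Cheliotis and Papadatos [12] found the law of the largest running average of exponential variables, including its mean $\pi^2/6$. Lemma 9 extends their mean formula to random denominators, and Lemma 10 transfers it to finitely many conformal ranks.

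## 6 Conclusion

Sharing a calibration set across models breaks the finite-sample guarantee of max-$p$ conformal selection. For independent items, the best universal constant relative to $\pi_0\alpha$ is $\pi^2/6$. Under model-wise exchangeability, a logarithmic term in $Km/n$ appears as well. In the regimes of Corollary 8, these losses bind every procedure that returns a benchmark whenever JMCS does.

**Limitations.** The constructions are adversarial and do not suggest a violation in the experiments of [1]. They also do not contradict the asymptotic theorem for JECS, whose proof assumes i.i.d. maxima with a density. Theorem 5(a) uses a very large $K$. Under Assumption 2, we locate the supremum of $\mathrm{GCR}/\alpha$, without the factor $\pi_0$, only in $[1+e^{-3},\pi^2/6]$. We do not claim that Theorem 4(b) is exact at intermediate values of $Km/n$.

## Appendix A Theoretical analysis

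### A.1 Two lemmas on running averages

**Lemma 9.** *Let $0=R_0<R_1<\dots<R_J$ be random integers with exchangeable increments. Independently, let $W_1<\dots<W_{J-1}$ be the order statistics of $J-1$ independent uniforms on $[0,1]$, and put $W_J=1$. Then*
$$
\mathbb E\max_{j\in[J]}\frac{W_j}{R_j}=\frac1J\sum_{j=1}^J\mathbb E\frac1{jR_j}.
$$

*Proof.* For $x>0$, split the event that the maximum exceeds $x$ into the disjoint events
$$
F_j(x)=\{W_i\le xR_i\text{ for all }i<j,\ \ W_j>xR_j\}.
$$
The event $F_j(x)$ requires that $xR_j<1$ and that exactly $j-1$ of the uniforms lie in $[0,xR_j]$. Given this, those points divided by $xR_j$ are distributed as uniform order statistics $W'_1<\dots<W'_{j-1}$. Hence, for $x<1/R_j$,
$$
\mathbb P(F_j(x)\mid R)=\binom{J-1}{j-1}(xR_j)^{j-1}(1-xR_j)^{J-j}\,b_j(R),
$$
where $b_j(R)=\mathbb P(W_i'\le R_i/R_j\text{ for all }i<j\mid R)$. The integral over $x$ equals $b_j(R)/(JR_j)$.

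Set $W'_0=0$ and $W_j'=1$. Given $R_j$, the sequence $W_i'-R_i/R_j$, $0\le i\le j$, has exchangeable increments that sum to zero. Its first $j$ values are almost surely distinct. Exactly one cyclic shift of the increments has no positive partial sum, namely the shift that starts at the maximum. This is the cycle lemma [13]. Thus $\mathbb E[b_j(R)\mid R_j]=1/j$, and summing over $j$ proves the claim. ∎

Let $U_{(1)}<\dots<U_{(m)}$ be uniform order statistics, with $U_{(0)}=0$ and $U_{(N)}=1$. For $\ell\in[N]$, put
$$
M_\ell=\max_{r\in[\ell]}\frac{NU_{(r)}}r .
$$
The ratios $U_{(r)}/U_{(\ell)}$, $1\le r<\ell$, are uniform order statistics independent of $U_{(\ell)}$, and $\mathbb E[NU_{(\ell)}]=\ell$. Lemma 9 with $R_j=j$ therefore gives
$$
\mathbb E M_\ell=\sum_{r=1}^{\ell}r^{-2}.\tag{1}
$$

**Lemma 10.** *Let $X=(X_1,\dots,X_L)$ be uniform over the nonnegative integer vectors with sum $v$, and put $V(r)=X_1+\dots+X_r$. Then*
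$$
\mathbb E\max_{r\in[L]}\frac{V(r)}r\le\sum_{r=1}^L\min\Big\{\frac{v/L}{r},\frac{1+v/L}{r^2}\Big\}.
$$

*Proof.* We may assume $v\ge1$. Write $A=\{r:X_r>0\}=\{R_1<\dots<R_J\}$. The maximum is attained on $A$. For nonempty $a\subseteq[L]$,
$$
\mathbb P(A=a)=\binom{v-1}{|a|-1}\Big/\binom{L+v-1}{v}.
$$
Given $J$, the set $A$ is a uniform $J$-subset of $[L]$, so $R$ has exchangeable increments. Given $A$, the numbers $V(R_1),\dots,V(R_{J-1})$ form a uniform $(J-1)$-subset of $[v-1]$.

Take uniform order statistics $Y_1<\dots<Y_{v-1}$ independent of $X$. Put $Y_v=1$ and $W_j=Y_{V(R_j)}$. Then $\mathbb E[W_j\mid X]=V(R_j)/v$. Given $A$, the variables $W_1,\dots,W_{J-1}$ are a sorted random subsample, so they are the order statistics of $J-1$ uniforms. Jensen's inequality and Lemma 9, applied given $J$, yield
$$
\mathbb E\max_r\frac{V(r)}r\le\mathbb E\Big[\frac v{|A|}\Phi(A)\Big],\qquad \Phi(a)=\sum_{r\in a}\frac1{r\,|a\cap[r]|}.
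$$

Now let $B$ be a uniform $v$-subset of $[L+v]$. For nonempty $a$,
$$
\frac v{|a|}\,\mathbb P(A=a)=\binom v{|a|}\Big/\binom{L+v-1}v=\frac{L+v}L\,\mathbb P(B\cap[L]=a).
$$
The elements of $[r]$ are symmetric under the law of $B$. The $r$th term of $\Phi(B\cap[L])$ therefore has mean $r^{-2}\,\mathbb P(B\cap[r]\ne\emptyset)$. Since $\Phi(\emptyset)=0$,
$$
\mathbb E\max_r\frac{V(r)}r\le\frac{L+v}L\sum_{r=1}^L\frac{\mathbb P(B\cap[r]\ne\emptyset)}{r^2}.
$$
Each probability is at most $\min\{1,rv/(L+v)\}$, which proves the lemma. ∎

### A.2 Proof of Theorem 4

**Part (a).** Let candidate $i$ be a member of model $k$. Let $d_i\ge1$ be the number of BH selections when $p_i^*$ is replaced by zero. By the standard leave-one-out identity,
$$
\frac{\mathbf 1\{i\in\mathcal S\}}{1\vee|\mathcal S|}=\frac{\mathbf 1\{p_i^*\le\alpha d_i/n\}}{d_i}.
$$
Transform the calibration scores in column $k$ by their distribution function, and define $U_{(r)}$ and $M_L$ from the resulting uniforms. Condition on all rows except row $i$. This fixes $d_i$ and $r=\lfloor d_i/h\rfloor\le L$. The conditional probability that $p_i^*\le\alpha d_i/n$ is at most that of $Np_i^k\le r$, which is
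$$
U_{(r)}\le rM_L/N\le\alpha d_iM_L/n.
$$
Candidate $i$ thus contributes at most $(\alpha/n)\,\mathbb EM_L$ to the GCR. Sum over the $n_0$ contaminated candidates and use (1).

**Part (b).** Assign each contaminated candidate to one model of which it is a member. Let $g_k$ candidates be assigned to model $k$, and let $V_k(r)$ count those with $Np_i^k\le r$. By Lemma 3, a nonempty selection has at least $\hat rh$ items, and at most $\sum_kV_k(\hat r)$ of them are contaminated. Therefore
$$
\mathrm{GCP}\le\frac\alpha n\sum_{k=1}^KQ_k,\qquad Q_k=\max_{r\in[L]}\frac{NV_k(r)}r.\tag{2}
$$

By Assumption 1, all interleavings of the $g_k$ assigned scores with the $m$ calibration scores are equally likely. The $N$ increments of $V_k$ are thus uniform over the nonnegative integer vectors with sum $g_k$. Given $V_k(L)=v$, the first $L$ increments satisfy the hypothesis of Lemma 10. The bound in that lemma is concave in $v$, and $\mathbb EV_k(L)=g_kL/N$. Hence
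$$
\mathbb EQ_k\le\sum_{r=1}^L\min\Big\{\frac{g_k}r,\frac{N+g_k}{r^2}\Big\}.
$$
A sum of minima is at most the minimum of the sums, so
$$
\mathrm{GCR}\le\frac\alpha n\sum_{r=1}^L\min\Big\{\frac{n_0}r,\frac{KN+n_0}{r^2}\Big\}.
$$
This is the first inequality. The right side increases with $n_0$, which gives the second.

For the third, the infinite sum $\Psi_\infty$ satisfies $\Psi_\infty(1)=\pi^2/6$. For each integer $j\ge1$, it is linear on $[j,j+1]$ with slope
$$
\sum_{r>j}\frac1{r^2}\le\sum_{r>j}\frac1{r^2-1/4}=\frac1{j+1/2}\le\log\frac{j+1}j.
$$
So $\Psi_\infty(y)\le\pi^2/6+\log y$ at the integers. Concavity of the logarithm extends this to all $y\ge1$.

For the last bound, $V_k(r)/r$ is a running average of exchangeable nonnegative variables. It is therefore a reverse martingale with mean $g_k/N$. Put $a_k=\alpha g_k/n$. Doob's inequality gives $\mathbb P(\alpha Q_k/n\ge x)\le a_k/x$, and hence
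$$
\mathbb E\min\{1,\alpha Q_k/n\}\le a_k\{1+\log(1/a_k)\}.
$$
By (2), $\mathrm{GCP}\le\sum_k\min\{1,\alpha Q_k/n\}$. The function $a\{1+\log(1/a)\}$ is concave and increasing on $[0,1]$, and $\sum_ka_k\le\alpha$. The total is at most $\alpha\{1+\log(K/\alpha)\}$. ∎

### A.3 Proof of Theorem 5

**Part (a).** The upper bound is Theorem 4(a). We construct instances that approach it.

*Models.* Fix an integer $C>m$. Each calibration item $j$ carries an independent uniform $U_j$ and occupies the cell $\lceil CU_j\rceil\in[C]$. There is one model for each $B\subseteq[C]$ with $|B|\le L$. Its calibration scores are
$$
T_j^B=U_j+\mathbf 1\{\lceil CU_j\rceil\notin B\}.
$$
Let $\Omega$ be the event that the $m$ occupied cells are distinct, and let $A$ be the set of occupied cells.

*Pure candidates.* A nonempty family $\mathcal F$ of models defines a pure candidate with constant scores: $1$ for $B\in\mathcal F$ and $-1$ otherwise. On $\Omega$, its rank is $1+\max_{B\in\mathcal F}|B\cap A|$. Since $L\le m$, the following two kinds of candidate are available.

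- A *plain* candidate of level $r\in[L+1]$ uses all $(r-1)$-subsets. Its rank is $r$.
- A *switch* is indexed by a set $a=\{a_1<\dots<a_m\}\subseteq[C]$. Let $\rho(a)$ maximize $a_r/r$ over $r\in[L]$. The switch uses all $(\rho(a)-1)$-subsets, together with all $\rho(a)$-subsets not contained in $a$.

If $A=a$, the switch has rank $\rho(a)$. If $A\ne a$, some $\rho(a)$-subset of $A$ is not contained in $a$, and the rank is $\rho(a)+1$.

Include one switch for each $a$. Add plain candidates until there are $n-1$ pure candidates. Choose their levels so that, with every switch counted at its larger rank, exactly $\lceil rh\rceil-2$ pure candidates have rank at most $r$, for each $r\in[L]$. This is possible for large $n$, because $h\to\infty$ and, as $L<\alpha N$, also $n-Lh\to\infty$.

*The contaminated candidate.* The last candidate is a member of the model $B=\emptyset$ only. Its score there is $1+U'$, with $U'$ an independent uniform, and its other scores are $-1$. Assumption 2 holds, and $\pi_0\alpha=1/(Nh)$.

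*The selection.* On $\Omega$, only the switch indexed by $A$ takes its smaller rank. The number of pure candidates of rank at most $r$ is then $\lceil rh\rceil-1$ for $r=\rho(A)$, and $\lceil rh\rceil-2$ for every other $r\in[L]$. By Lemma 3, JMCS is nonempty exactly when $U'<U_{(\rho(A))}$. In that case $\mathrm{GCP}=1/\lceil\rho(A)h\rceil$. Consequently,
$$
\liminf_{n\to\infty}\frac{\mathrm{GCR}}{\pi_0\alpha}\ge\mathbb E\Big[\mathbf 1_\Omega\frac{NU_{(\rho(A))}}{\rho(A)}\Big]\ge\mathbb E[\mathbf 1_\Omega M_L]-\frac NC.
$$
The last step uses $0\le \lceil CU_{(r)}\rceil/C-U_{(r)}\le1/C$. As $C\to\infty$, we have $\mathbb P(\Omega)\to1$, while $M_L\le N$. Equation (1) completes the proof.

**Part (b).** Let $m=\lceil\alpha^{-2}\rceil$. The calibration rows are $(U_j,|NU_j-2|)$, with $U_j$ independent uniforms. Take $\lceil h\rceil$ pure candidates with row $(-1,-1)$ and $\lceil h\rceil$ pure candidates with row $(-1,1)$. The remaining candidates are members of model 1 only, with rows $(U_i',-1)$ for independent uniforms $U_i'$. Assumption 2 holds.

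Put $S_r=NU_{(r)}$, $Y=\#\{j:NU_j\in[1,3]\}$ and $w=1-2/(\alpha N)$. Given the calibration rows, the law of large numbers gives, as $n\to\infty$,
$$
D(r)/h\to1+\mathbf 1\{Y<r\}+\alpha wS_r,\qquad r\in[N].
$$
Let $\rho=2$ if $Y\le1$, and $\rho=1$ otherwise. On the event $\alpha M_N<1/3$, we have $\alpha wS_r<r/3$ for all $r\in[N]$. The limit is then larger than $r$ at $r=\rho$, and smaller than $r$ at every $r>\rho$. By Lemma 3,
$$
\liminf_{n\to\infty}\frac{\mathrm{GCR}}\alpha\ge\mathbb E\Big[\mathbf 1\{\alpha M_N<1/3\}\frac{wS_\rho}{\rho+\alpha wS_\rho}\Big].
$$

Now let $\alpha\to0$. Then $w\to1$, and the indicator tends to one in probability by (1). The triple $(S_1,S_2,Y)$ converges in law to its counterpart for a unit-rate Poisson process $\Pi$. By Fatou's lemma, the lower limit of the right side is at least the following expectation under $\Pi$:
$$
\mathbb E\frac{S_\rho}\rho=1+\mathbb E\Big[\Big(\frac{S_2}2-S_1\Big)\mathbf 1\{Y\le1\}\Big]=1+\frac12\int_0^\infty\Delta(u)\,du.
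$$
Here $\Delta(u)=\mathbb P(\Pi(u)=1,Y\le1)-\mathbb P(\Pi(u)=0,Y\le1)$. Independence of increments gives
$$
\Delta(u)=\begin{cases}3e^{-2}(u-1)e^{-u},&u\le1,\\ e^{-3}(u-1),&1\le u\le3,\\ (u-1)e^{-u},&u\ge3.\end{cases}
$$
The three integrals are $-3e^{-3}$, $2e^{-3}$ and $3e^{-3}$. Hence $\mathbb E[S_\rho/\rho]=1+e^{-3}$. ∎

### A.4 Proof of Theorem 6

We use the following result [12, Theorem 1]. Let $Z_\ell$ be the largest of the first $\ell$ running averages of independent standard exponentials. Then $Z_\infty=\lim_\ell Z_\ell$ has quantile function $u\mapsto-\log(1-u)/u$. In particular, $\Gamma(\alpha)=\mathbb E\min\{1,\alpha Z_\infty\}$.

It suffices to treat $K=2$. Any further model can have no candidate members, give the calibration items independent uniform scores, and give every candidate the score $-1$.

*Construction.* Fix an integer $\ell\ge1$ and $\delta\in(0,1/2)$. Put
$$
w_0=\delta^2,\qquad w_2=\delta,\qquad w_1=1-\delta-\delta^2,\qquad b=N^{-1/2}.
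$$
All $2m$ calibration scores are independent uniforms on $[0,1]$. Define $U_{(r)}$ and $M_\ell$ from column 1, and let $\rho\le\ell$ attain $M_\ell$. Set
$$
u=U_{(\rho)},\qquad f=\max\Big\{1,\frac{1+\delta}{\alpha M_\ell}\Big\},\qquad\gamma=\frac{(f-w_1)b}{w_0}.
$$
Let $\Omega=\{u\le b,\ \gamma\le1\}$, and replace $\gamma$ by zero outside $\Omega$.

Draw the types of the candidates independently of each other and of the calibration rows. Then draw their scores as follows, using fresh randomness.

| Type | Probability | $T^1$ | $T^2$ |
|---|---|---|---|
| Member of model 1 only | $w_1$ | $\mathrm{Unif}[0,1]$ | $-1$ |
| Member of model 2 only | $w_2$ | $\mathrm{Unif}[0,b]$ | $\mathrm{Unif}[0,1]$ |
| Pure | $w_0$ | $\mathrm{Unif}[0,b]$ | $-1$ with probability $\gamma\mathbf 1\{T^1<u\}$, otherwise $\mathrm{Unif}[0,1]$ |

Fix the types. In each column, the members' scores are i.i.d. uniform and independent of the rest of that column. Assumption 1 therefore holds for every type vector.

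*Every candidate is risky.* Condition on calibration rows in $\Omega$. The pairs (type, row) are then i.i.d., and we compute the posterior probability of contamination in three cases.

- On $\{T^2=-1,\ T^1<u\}$, the total density of $T^1$ is $w_1+w_0\gamma/b=f$. The posterior probability is $w_1/f$.
- On $\{T^2=-1,\ T^1\ge u\}$, it is one.
- On $\{T^2\ge0\}$, it is at least $w_2/(w_2+w_0)=1/(1+\delta)$.

Each value is at least $\frac{w_1}{1+\delta}\min\{1,\alpha M_\ell\}$. Given the score matrix and the procedure's randomization, the expected GCP of a nonempty selection is an average of these posterior probabilities. Averaged over types, every $\alpha$-responsive procedure thus has
$$
\mathrm{GCR}\ge\frac{w_1}{1+\delta}\,\mathbb E\big[\min\{1,\alpha M_\ell\}\,\mathbf 1_\Omega\,\mathbf 1\{\text{JMCS is nonempty}\}\big].\tag{3}
$$

*JMCS is nonempty.* A candidate with $T^2=-1$ and $T^1<u$ has rank at most $\rho$. On $\Omega$, each candidate has this form with conditional probability $uf\ge(1+\delta)\rho/(\alpha N)$. So $D(\rho)\ge\rho h$ with conditional probability tending to one as $n\to\infty$.

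*Limits.* As $m\to\infty$, the vector $(NU_{(r)})_{r\le\ell}$ converges in law to the partial sums of standard exponentials. Hence $M_\ell$ converges in law to $Z_\ell$. Also $u=O_{\mathbb P}(1/N)$ and $f=O_{\mathbb P}(1)$, so $\mathbb P(\Omega)\to1$. The iterated limit of the right side of (3) is
$$
\frac{w_1}{1+\delta}\,\mathbb E\min\{1,\alpha Z_\ell\}.
$$
This exceeds $\Gamma(\alpha)-\varepsilon$ for large $\ell$ and small $\delta$. The right side of (3) does not depend on the procedure. For each procedure, some fixed type vector has GCR at least the average. ∎

### A.5 Proof of Theorem 7

*Construction.* Split the candidates into groups $\mathcal G_1,\dots,\mathcal G_K$ of size $g=n/K$. Model $k$ is trained on $\mathcal G_k$ and the calibration items. Every candidate is contaminated, so it suffices to bound from below the probability that JMCS is nonempty.

Put
$$
\beta=(1-6\delta)\delta\alpha,\qquad t_s=\frac{(1+\delta)^{s-1}}{\delta^4\alpha\min\{m,n\}},\qquad J=1+\Big\lfloor\frac{\log\Lambda}{\log(1+\delta)}\Big\rfloor .
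$$
Then $J\ge\delta^{-1}\log\Lambda$ and $t_J\le\Lambda t_1=\delta/(2g)$. For every $s\in[J]$,
$$
nt_s\ge\delta^{-4},\qquad \alpha mt_s\ge\delta^{-4},\qquad \sum_{s'\le s}t_{s'}\le\frac{1+\delta}{\delta}\,t_s<1.\tag{4}
$$

The items are i.i.d. triples $x=(a,y,z)$ with independent coordinates. The *class* $a$ equals $s\in[J]$ with probability $t_s$, and equals $0$ otherwise. The coordinate $y$ is uniform on $\mathbb R/\mathbb Z$, and $z$ is uniform on $(0,1)$. The common seed consists of independent uniforms $\xi_1,\dots,\xi_J$ on $\mathbb R/\mathbb Z$.

A model with training set $A$ *flags* an item $x=(a,y,z)\in A$ if $a\ge1$ and
$$
\xi_a+\sum_{x'\in A\setminus\{x\}:\ a'=a}y'\in[0,\beta)\pmod 1.
$$
It gives flagged members the score $a+z$, other members the score $J+1+z$, and non-members the score $-1$. The rule is symmetric in the training set, so Assumption 1 holds.

*A scale shared by all models.* Define
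$$
\eta_s=\xi_s+\sum_{j>n:\ a_j=s}y_j\pmod 1.
$$
The variables $\eta_s$ are independent uniforms, and they are independent of the items. The probability that some $\eta_s$ lies in $[0,\beta)$ is
$$
1-(1-\beta)^J\ge1-\Lambda^{-(1-6\delta)\alpha}.\tag{5}
$$
Condition on such a vector $\eta$, and fix $s$ with $\eta_s\in[0,\beta)$. The items remain i.i.d. We show that JMCS is nonempty with conditional probability at least $1-2\delta$.

*Many candidates are flagged.* Call a candidate *isolated* if it is the only candidate of class $s$ in its group. Its own model flags it, because the sum in the flagging rule equals $\eta_s$. The number of isolated candidates is $\mathrm{Bin}(K,\,gt_s(1-t_s)^{g-1})$, whose mean lies in $[(1-\delta)nt_s,\,nt_s]$. By Chebyshev's inequality and (4), this number is at least $(1-2\delta)nt_s$ except with probability at most $\delta^2$.

*Few calibration items precede them.* Condition also on the candidates. Model $k$ flags a calibration item $j$ of class $s'\ge1$ exactly when
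$$
\eta_{s'}+\sum_{i\in\mathcal G_k:\ a_i=s'}y_i-y_j\in[0,\beta)\pmod 1.
$$
Under the conditioning, this event depends on item $j$ alone. The number $F_k$ of flagged calibration items with class in $[s]$ is therefore binomial, with mean
$$
m\beta\sum_{s'\le s}t_{s'}\le(1-5\delta)\alpha mt_s.
$$
An isolated candidate in $\mathcal G_k$ has rank at most $1+F_k$, since its $p$-value under every other model is $1/N$. By (4), $\delta\alpha mt_s\ge1$. Chebyshev's inequality then gives
$$
\mathbb P\big(1+F_k>(1-3\delta)\alpha mt_s\big)\le\mathbb P\big(F_k>(1-4\delta)\alpha mt_s\big)\le\delta^2.
$$
Averaging over the candidates, the expected number of isolated candidates with rank above $(1-3\delta)\alpha mt_s$ is at most $\delta^2nt_s$. By Markov's inequality, there are at most $\delta nt_s$ of them except with probability at most $\delta$.

*Conclusion.* With conditional probability at least $1-2\delta$, at least $d=(1-3\delta)nt_s$ candidates have rank at most $(1-3\delta)\alpha mt_s\le d/h$. For $r=\lfloor d/h\rfloor\ge1$, this gives $D(r)\ge d\ge rh$. JMCS is then nonempty by Lemma 3. Multiplying by (5) proves the theorem. ∎
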